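\documentclass{article}
\usepackage{fullpage,hyperref}
\usepackage{amsmath,amsfonts,amsthm,dsfont}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\E{\mathbb{E}}
\def\D{\mathcal{D}}
\def\H{\mathcal{H}}
\def\X{\mathcal{X}}
\def\R{\mathbb{R}}
\def\I{\mathds{1}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\veps{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\KL}{KL}

\title{The Price of Forgetting in Agnostic Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The importance weighted active learner of Beygelzimer, Hsu, Langford, and
Zhang keeps no record of the points it does not query.
We determine how few labels a proper learner with this property can use.
The leading term of their bound, the product of the disagreement coefficient,
the optimal error $\nu$, and the stream length, cannot be improved in general.
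For halfspaces in $\R^d$ with $d\ge3$, the fraction of labels needed to match
supervised learning is $\nu^{1/(d-2)}$ up to logarithmic factors, whereas
unrestricted active learners need only a fraction $\nu$.
These results rest on a lower bound that holds for every class and every
distribution, and on an importance weighted algorithm that nearly attains it.
\end{abstract}

\section{Introduction}

An active learner reads a stream of unlabeled points and pays only for the
labels it requests.
Its aim is to be as accurate as a supervised learner that sees all $n$ labels,
while buying a small fraction of them.
In the agnostic setting this fraction depends on the error $\nu$ of the best
hypothesis in the class.

Beygelzimer, Hsu, Langford, and Zhang~\cite{BHLZ10} gave a particularly simple
solution.
Their algorithm either adds the current point to an importance weighted sample
or discards it, and in the end it minimizes the weighted error over the whole
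class.
It requests $2\theta\nu n+o(n)$ labels, where $\theta$ is the disagreement
coefficient.
The weighted sample and a round counter make up its entire state.
We call a learner \emph{forgetful} if, like this one, it retains nothing about
the unqueried points and returns a member of the class.

Much later work has aimed to reduce the factor $\theta$, and
Hanneke~\cite{Han25} removed it from the leading term altogether.
His learner is not forgetful.
This leaves open how much can be gained within the design of~\cite{BHLZ10}, by
a better rejection threshold or a better use of the collected sample.

We answer this question in three steps.
First, for every finite class $\H$ and every distribution, we identify the
label complexity of forgetful learning up to $\log|\H|$ and other logarithmic
factors (Theorems~\ref{thm:lower} and~\ref{thm:upper}).
Importance weighting followed by unconstrained error minimization attains it.
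It follows that the term $\theta\nu n$ is necessary in the worst case
(Theorem~\ref{thm:theta}).

Second, we compute the worst case for halfspaces in $\R^d$, $d\ge3$
(Theorem~\ref{thm:halfspaces}).
This is our main result.
Here $\theta$ is unbounded, so the bound of~\cite{BHLZ10} guarantees no saving.
For fixed $d$ and small excess error $\veps$, and omitting logarithmic factors,
the label complexities are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcc}
learner & labels & fraction of supervised\\ \hline
supervised & $\nu/\veps^2$ & $1$\\
best forgetful (this paper) & $\nu^{1+1/(d-2)}/\veps^2$ & $\nu^{1/(d-2)}$\\
best unrestricted \cite{Kaa06,Han25} & $\nu^2/\veps^2$ & $\nu$
\end{tabular}
\end{center}
So a better rejection threshold gives a polynomial saving in every fixed
dimension, but from dimension four onward it falls polynomially short of the
unrestricted optimum.

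Third, we show that a VC class admits a polynomial saving by forgetful learners
exactly when its hollow star number is finite, and we find the worst exponent
for each value of that number (Theorem~\ref{thm:general}).

\subsection{Related Work}

The importance weighted active learning (IWAL) framework is due
to~\cite{BDL09}.
The lower bounds quoted in~\cite{BHLZ10} have order
$\nu^2/\veps^2$~\cite{Kaa06,BDL09}.
They apply to all learners, and by~\cite{Han25} no larger leading term is
possible in that generality.

The algorithms of~\cite{ZC14,HAHLS15,KZJJ21} improve on $\theta$ by optimizing
the query probabilities on unlabeled data.
The last two are closest to our work.
Our quantities $\rho$ and $\psi$ are, up to constants, dual forms of the design
values $\rho^*$ and $\psi^*$ in the pool-based upper bounds of~\cite{KZJJ21}.
Our query probability has the square-root form found in Active
Cover~\cite{HAHLS15}.
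We show that both quantities are necessary for forgetful learners on every
distribution, and that they can be attained without stored unlabeled data.
We then determine how large they can be.

Design values are known to give lower bounds in bandit problems where every
observation is noisy~\cite{FJJR19}, and our change of measure is the standard
one from that literature.
We apply it to the marginal distribution as well as the labels, so the bound
holds even for deterministic labels.
That unsampled covariates can improve on inverse probability weighting is a
classical observation~\cite{RRZ94}.
Active learners that must decide which points to store are studied
in~\cite{HKLM21}, with enriched queries.

The hollow star number was introduced in~\cite{BHMZ20}, where it governs a
logarithmic factor in passive proper learning.
Our geometric arguments use random sampling in the manner of~\cite{CS89}, and
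are related to linear programming with few violated constraints~\cite{Mat95}.
The exponent and the extremal example in Theorem~\ref{thm:general}(a) parallel
those for the order of $\tau$-critical hypergraphs~\cite{GLT82}.

\section{Preliminaries}

\subsection{Learning Model}

Examples $(X_k,Y_k)$ are drawn independently from a distribution $\D$ on
$\X\times\{\pm1\}$.
For $h$ in a class $\H$, let $E_h:=\{(x,y):h(x)\ne y\}$ and
$\err(h):=\D(E_h)$, and let $\opt:=\inf_{h\in\H}\err(h)$.
When the infimum is attained, we fix a minimizer $h^*$ and put
$\Delta(h):=\err(h)-\err(h^*)$.
The disagreement coefficient~\cite{Han07} is
\[
\theta:=\sup_{\gamma>0}\frac1\gamma
\Pr\Bigl(X\in\bigcup_{h:\,\Pr(h\ne h^*)\le\gamma}\{x:h(x)\ne h^*(x)\}\Bigr).
\]
Throughout, $0<\veps\le1/2$, $0<\delta\le1/16$, and $0<\nu\le1/4$, and we make
the usual measurability assumptions.

A learner is \emph{$(\veps,\delta)$-accurate} on $\D$ if its output has error
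at most $\opt+\veps$ with probability at least $1-\delta$.
It is accurate \emph{near} $\D$ if it is accurate on every distribution $\D'$
with $\frac12\D\le\D'\le\frac32\D$.
We write $N(\D)$ for its expected number of queries under $\D$.

\subsection{Forgetful Learners}

A forgetful learner has a random seed $\omega$ and runs for a finite number $n$
of rounds, which may be as large as it likes.
In round $k$ it sees $X_k$ and queries $Y_k$ with probability
\[
P_k=p_k(\omega,O_{1:k-1},X_k).
\]
Here $O_k:=(X_k,Y_k)$ if the label is queried ($Q_k=1$), and $O_k:=\bot$
otherwise ($Q_k=0$).
The output is a member of $\H$ determined by $(\omega,O_{1:n})$.

The functions $p_k$ and the output rule are arbitrary, and importance weights
need not be used.
The model contains Algorithm~1 of~\cite{BHLZ10} with any choice of constants,
and the loss-weighting algorithm of~\cite{BDL09}.
A learner that stores some points unlabeled can be simulated by querying those
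points.
For such a learner, our lower bounds apply to the total number of points it
ever retains.

\subsection{Two Complexity Measures}

For $h\in\H$ and $x\in\X$, let
\[
\phi_h(x):=\frac{\I[h(x)\ne h^*(x)]}{\Delta(h)+\veps},
\qquad
G(x):=\inf\{\Delta(h):h(x)\ne h^*(x)\},
\]
with $\inf\emptyset=\infty$.
The function $G$ is the population version of the error gap that drives the
rejection threshold of~\cite{BHLZ10}.
Define
\[
\psi:=\E\sup_h\phi_h(X)=\E\frac1{G(X)+\veps},
\qquad
\rho:=\sup_\mu\Biggl(\E\sqrt{\sum_h\mu(h)\phi_h(X)^2}\Biggr)^2,
\]
where $\mu$ ranges over finitely supported distributions on $\H$.
Informally, $\psi$ is the cost of controlling the range of the importance
weights, and $\rho$ is the cost of controlling the variance.
Clearly $\psi\le1/\veps$.
For any function $q\ge0$ with $\E q(X)>0$, the Cauchy--Schwarz inequality gives
(with $0/0:=0$)
\begin{equation}\label{eq:cs}
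\rho\ \le\ \E q(X)\cdot\sup_h\E\frac{\phi_h(X)^2}{q(X)} .
\end{equation}

\section{A Lower Bound for Forgetful Learners}

A forgetful learner cannot accurately measure the mass of a region that it
rarely queries.
If two hypotheses differ on such a region, then moving a little mass changes
which of them is better, and the learner does not notice.
This gives a bound for each individual distribution.

\begin{theorem}\label{thm:lower}
Fix any $\H$, any $\D$ for which $h^*$ exists, and any forgetful learner.
\begin{enumerate}
\item[(a)] If the learner is $(\veps,\delta)$-accurate near $\D$, then
$N(\D)\ge\frac14\bigl(\frac{\rho}{144}-\psi\bigr)\ln\frac1\delta$.
\item[(b)] If it is $(\veps,\delta)$-accurate on every distribution, then
$N(\D)\ge10^{-4}(\rho+\psi)\ln\frac1\delta$.
\end{enumerate}
\end{theorem}

The IWAL framework also permits rejection thresholds that depend on past
unqueried points.
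These cannot avoid $\rho$ either, if their error estimates are to have small
variance.

\begin{lemma}\label{lem:variance}
Let $P_k>0$ depend arbitrarily on $X_k$, on the past, and on $\D$.
Suppose that for every $h\in\H$ the estimator
$\frac1n\sum_{k\le n}\frac{Q_k}{P_k}(\I_{E_h}-\I_{E_{h^*}})(X_k,Y_k)$ has
variance at most $(\Delta(h)+\veps)^2$.
Then $N(\D)\ge\rho/2$.
\end{lemma}

The proofs of all results are in the appendices.

\section{Algorithm}

\begin{figure}[t]
\framebox[\textwidth]{\begin{minipage}{0.95\textwidth}
\textbf{Algorithm A}\\
Input: a finite class $\H$, parameters $\veps,\delta$, and an epoch length
$m$.\\
Let $J:=\lfloor\log_2(1/\veps)\rfloor$, $L:=\ln(3|\H|mJ^2/\delta)$, $s:=600L$,
and $\veps_j:=2^{-j}$.\\
Let $h_0\in\H$ be arbitrary, and let $\wh\Delta_0\equiv0$.\\
For epochs $j=1,\ldots,J$:
\begin{enumerate}
\item Let $g(h):=\wh\Delta_{j-1}(h)+\veps_j$ and
$f_h(x):=\I[h(x)\ne h_{j-1}(x)]/g(h)$.
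Set $U_0\equiv0$ and $T_0:=0$.
\item For $k=1,\ldots,m$, read a fresh point $X_k$ and let
\begin{gather*}
\mu_k(h)\propto e^{s^2U_{k-1}(h)},\qquad
a_k(x):=\sum_h\mu_k(h)f_h(x)^2,\qquad
A_k:=\frac{s^2}{L}(1+\ln m)(1+T_{k-1}),\\
P_k:=\min\Bigl\{1,\ \frac{1+2s\max_hf_h(X_k)+\sqrt{A_ka_k(X_k)}}{m}\Bigr\}.
\end{gather*}
Query $Y_k$ with probability $P_k$, and update
\[
T_k:=T_{k-1}+Q_k,\qquad
U_k(h):=U_{k-1}(h)+Q_k\Bigl(\frac{f_h(X_k)}{mP_k}\Bigr)^2 .
\]
\item Let $\wh\err_j(h):=\frac1m\sum_{k\le m}\frac{Q_k}{P_k}\I[h(X_k)\ne Y_k]$,
let $h_j$ minimize $\wh\err_j$ over $\H$, and let
$\wh\Delta_j(h):=\wh\err_j(h)-\wh\err_j(h_j)$.
\end{enumerate}
Output $h_J$.
\end{minipage}}
\caption{An importance weighted learner that finds its sampling design from the
queried points alone.}
\label{fig:alg}
\end{figure}

The best query probabilities depend on the marginal distribution of $X$, which
a forgetful learner cannot estimate for free.
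Algorithm~A (Figure~\ref{fig:alg}) does not try to estimate it.
For each hypothesis it tracks the sum $U_k(h)$ of the squared terms in that
hypothesis's normalized error estimate.
It then uses exponential weights~\cite{FS97} to direct queries toward the
hypotheses for which this sum is large.
The scale $A_k$ grows with the number of queries already made, so $\rho$ need
not be known.

An unqueried point changes nothing but the round counter, so the algorithm is
forgetful.
It also keeps two features of~\cite{BHLZ10}.
Every minimization is over the whole class, and since $P_k>0$, the sample gives
an unbiased error estimate for any classifier.

\section{Analysis}

\subsection{Correctness and Label Complexity}

\begin{theorem}\label{thm:upper}
If $m\ge10^7L(\err(h^*)+\veps)/\veps^2$, then Algorithm A is
$(\veps,\delta)$-accurate on $\D$, and
\[
N(\D)=O\bigl(J\,(1+L\psi+L\rho\log m)\bigr).
\]
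\end{theorem}

Choosing $m$ as if $\err(h^*)$ were $1$ makes the algorithm accurate on every
distribution.
By Theorem~\ref{thm:lower}(b), it is then optimal among such forgetful learners
on each distribution separately, up to $\log|\H|$, other logarithmic factors,
and the additive term $J$.

\subsection{Necessity of the Disagreement Coefficient}

All of our hard examples have many optimal hypotheses, each with a point of its
own.

\begin{lemma}\label{lem:private}
Suppose $h_1,\ldots,h_M$ all minimize the error under $\D$, where $M\ge2$.
Suppose $x_1,\ldots,x_M$ are distinct points of mass $\beta$, and $h_i$
disagrees at $x_i$ with each of the other $M-1$ hypotheses.
Then $\rho\ge M\beta^2/\veps^2$.
If $\veps\le M\beta^2/288$, every forgetful learner that is
$(\veps,\delta)$-accurate near $\D$ has
\[
N(\D)\ \ge\ \frac{M\beta^2}{1152\,\veps^2}\ln\frac1\delta .
\]
\end{lemma}

\begin{theorem}\label{thm:theta}
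For every integer $M\ge2$ and every $0<\beta\le1/(2M)$, there are a class of
size $M+1$ and a distribution $\D$ with $\err(h^*)=\beta$ and
$M/2\le\theta\le M$ for which the following holds.
If $\veps\le M\beta^2/288$, every forgetful learner that is
$(\veps,\delta)$-accurate near $\D$ has
\[
N(\D)\ \ge\ \frac{\theta\cdot\err(h^*)^2}{1152\,\veps^2}\ln\frac1\delta .
\]
\end{theorem}

For $\delta\le1/|\H|$ and large $n$, a supervised learner with $n$ labels
achieves $\veps=O(\sqrt{\err(h^*)\ln(1/\delta)/n})$ near $\D$.
A forgetful learner with that accuracy must therefore make
$\Omega(\theta\cdot\err(h^*)\cdot n)$ queries.
This is the leading term in Theorem~3 of~\cite{BHLZ10}.

\subsection{Analysis for Halfspaces}

Let $N^*(\nu,\veps,\delta)$ be the minimax label complexity of forgetful
learning when $\opt\le\nu$.
That is, among forgetful learners that are $(\veps,\delta)$-accurate on all
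such distributions, take the infimum of the supremum of $N(\D)$ over these
distributions.
Below, $\wt O$ hides powers of $\log(1/\veps)$ and $\log(1/\delta)$.

A halfspace in $\R^d$ is given by a nonzero parameter $w\in\R^{d+1}$, and it
predicts $+1$ when $\langle w,(x,1)\rangle\ge0$.
We write $E_w$ and $\err(w)$ for its error set and its error.

\begin{theorem}\label{thm:halfspaces}
Fix $d\ge3$, and let $\H$ be the class of halfspaces in $\R^d$.
Then
\[
N^*(\nu,\veps,\delta)=\wt O\Bigl(\frac{\nu^{1+1/(d-2)}}{\veps^2}
+\frac1\veps\Bigr),
\]
and a stream of length $\wt O((\nu+\veps)/\veps^2)$ suffices.
Conversely, there is $c_d>0$ such that for all $\veps\le c_d\nu^{1+1/(d-2)}$,
\[
N^*(\nu,\veps,\delta)\ \ge\
c_d\,\frac{\nu^{1+1/(d-2)}}{\veps^2}\ln\frac1\delta .
\]
\end{theorem}

The lower bound uses a labeled point set with $\Theta(k^{d-1})$ optimal
halfspaces.
Each of them makes $\Theta(k)$ mistakes, one of which is made by none of the
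others.
The example has $\rho=\Omega(\nu^{1+1/(d-2)}/\veps^2)$.
It therefore also limits the thresholds of Lemma~\ref{lem:variance} and the
design value $\rho^*$ of~\cite{KZJJ21}.

For the upper bound we show that $k^{d-1}$ is the extreme case, although
halfspaces have $d$ degrees of freedom.
The main step moves any family of low-error halfspaces onto $O(k^{d-1})$ lines
in parameter space.
Along a line, the errors of the two extreme points cover the errors of all the
others, so the last degree of freedom costs nothing.

\begin{lemma}\label{lem:lines}
Let $\mu$ be a finitely supported distribution on halfspaces of error at most
$\eta$, and let $k\ge d$ be an integer.
There are parameters $u(h)$, for $h$ in the support of $\mu$, that lie on at
most $2(d+1)(k+1)^{d-1}$ affine lines and satisfy
\[
\sum_h\mu(h)\,\D(E_{u(h)}\setminus E_h)\le\frac{2d\eta}{k}.
\]
\end{lemma}

\subsection{Analysis for General Classes}

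A set of labeled examples is \emph{unrealizable} if every $h\in\H$ errs on one
of them.
The \emph{hollow star number} $r$ is the supremum of the sizes of the finite
inclusion-minimal unrealizable sets~\cite{BHMZ20}.

\begin{theorem}\label{thm:general}
Let $\H$ have finite VC dimension.
\begin{enumerate}
\item[(a)] If its hollow star number is at most $r$, where $3\le r<\infty$,
then
\[
N^*(\nu,\veps,\delta)=\wt O\Bigl(\frac{\nu^{1+1/(r-2)}}{\veps^2}
+\frac1\veps\Bigr),
\]
with constants depending on $r$ and the VC dimension.
For each $r\ge3$, there are $c_r>0$ and a VC class with hollow star number $r$
such that $N^*\ge c_r\nu^{1+1/(r-2)}\veps^{-2}\ln(1/\delta)$ whenever
$\veps\le c_r\nu^{1+1/(r-2)}$.
\item[(b)] If its hollow star number is infinite, then there are arbitrarily
small $\nu$ such that $N^*\ge c\,\nu\veps^{-2}\ln(1/\delta)$ for all
$\veps\le c\nu$.
Here $c>0$ is an absolute constant.
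\end{enumerate}
\end{theorem}

In case (b), the dependence on $\nu$ and $\veps$ is that of supervised
learning.
Halfspaces have $r=d+2$~\cite{BHMZ20}, so part (a) alone would give them the
fraction $\nu^{1/d}$.
The sharp exponent requires Lemma~\ref{lem:lines}.

\section{Conclusion}

Among learners that discard the unqueried points, importance weighting with a
suitable rejection threshold is nearly optimal on every distribution.
The remaining gap to unrestricted active learning comes from the model itself,
and for halfspaces it is polynomial in $1/\nu$ from dimension four onward.
Our hard distributions have deterministic labels, and their difficulty lies in
comparing the masses of many small regions.
A learner escapes these examples if it may count unqueried points, or if it may
return a classifier from outside the class.

Two questions remain.
Algorithm A enumerates the class, which takes polynomial time for halfspaces of
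fixed dimension, and we do not know whether its guarantee can be obtained with
the error minimization oracle of~\cite{BHLZ10}.
Also, for constant $\delta$, Theorems~\ref{thm:lower} and~\ref{thm:upper} leave
a gap of about $\log|\H|$.

{\small
\begin{thebibliography}{HAHLS15}
\bibitem[BDL09]{BDL09} A.~Beygelzimer, S.~Dasgupta, and J.~Langford.
Importance weighted active learning. In \emph{ICML}, 2009.
\bibitem[BEHW89]{BEHW89} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and
M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension.
\emph{J.~ACM}, 36, 1989.
\bibitem[BHLZ10]{BHLZ10} A.~Beygelzimer, D.~Hsu, J.~Langford, and T.~Zhang.
Agnostic active learning without constraints. arXiv:1006.2588, 2010.
\bibitem[BHMZ20]{BHMZ20} O.~Bousquet, S.~Hanneke, S.~Moran, and
N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound.
In \emph{COLT}, 2020.
\bibitem[CMS07]{CMS07} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved
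second-order bounds for prediction with expert advice.
\emph{Machine Learning}, 66, 2007.
\bibitem[CS89]{CS89} K.~Clarkson and P.~Shor. Applications of random sampling
in computational geometry, II. \emph{Discrete Comput.\ Geom.}, 4, 1989.
\bibitem[FJJR19]{FJJR19} T.~Fiez, L.~Jain, K.~Jamieson, and L.~Ratliff.
Sequential experimental design for transductive linear bandits.
In \emph{NeurIPS}, 2019.
\bibitem[FS97]{FS97} Y.~Freund and R.~Schapire. A decision-theoretic
generalization of on-line learning and an application to boosting.
\emph{J.~Comput.\ Syst.\ Sci.}, 55, 1997.
\bibitem[GLT82]{GLT82} A.~Gy\'arf\'as, J.~Lehel, and Zs.~Tuza. Upper bound on
the order of $\tau$-critical hypergraphs. \emph{J.~Combin.\ Theory B}, 33,
1982.
\bibitem[HAHLS15]{HAHLS15} T.-K.~Huang, A.~Agarwal, D.~Hsu, J.~Langford, and
R.~Schapire. Efficient and parsimonious agnostic active learning.
In \emph{NIPS}, 2015.
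\bibitem[Han07]{Han07} S.~Hanneke. A bound on the label complexity of agnostic
active learning. In \emph{ICML}, 2007.
\bibitem[Han25]{Han25} S.~Hanneke. Agnostic active learning is always better
than passive learning. In \emph{NeurIPS}, 2025.
\bibitem[HKLM21]{HKLM21} M.~Hopkins, D.~Kane, S.~Lovett, and M.~Moshkovitz.
Bounded memory active learning through enriched queries. In \emph{COLT}, 2021.
\bibitem[K\"a\"a06]{Kaa06} M.~K\"a\"ari\"ainen. Active learning in the
non-realizable case. In \emph{ALT}, 2006.
\bibitem[KZJJ21]{KZJJ21} J.~Katz-Samuels, J.~Zhang, L.~Jain, and K.~Jamieson.
Improved algorithms for agnostic pool-based active classification.
In \emph{ICML}, 2021.
\bibitem[Mat95]{Mat95} J.~Matou\v{s}ek. On geometric optimization with few
violated constraints. \emph{Discrete Comput.\ Geom.}, 14, 1995.
\bibitem[RRZ94]{RRZ94} J.~Robins, A.~Rotnitzky, and L.~Zhao. Estimation of
regression coefficients when some regressors are not always observed.
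\emph{J.~Amer.\ Statist.\ Assoc.}, 89, 1994.
\bibitem[ZC14]{ZC14} C.~Zhang and K.~Chaudhuri. Beyond disagreement-based
agnostic active learning. In \emph{NIPS}, 2014.
\end{thebibliography}
}

\appendix

\section{Proof of the Lower Bound for Forgetful Learners}

Fix $\D$ and let $\ell:=\ln(1/\delta)$.
Given the seed and the record before a round, write $p(x)$ for the query
probability at $x$, and let $\pi:=\E p(X)$ under $\D$.

We first modify the learner.
Whenever $\pi>1/2$, the new learner queries with probability one.
It then tosses the original coin, using its seed, to decide whether the
original learner sees the example.
The new learner is forgetful and has the same output law under every
distribution.
It makes at most $2N(\D)$ expected queries under $\D$, and in each round either
$\pi\le1/2$ or $p\equiv1$.
For the new learner run on $\D$, put
\[
q(x):=\sum_{k=1}^n\E\,p_k(\omega,O_{1:k-1},x),
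\qquad q_0:=\E q(X)\le2N(\D).
\]
Let $\KL(\D')$ be the relative entropy of the law of $(\omega,O_{1:n})$ under
$\D$ with respect to its law under $\D'$.

\begin{lemma}\label{lem:kl}
The following hold.
\begin{enumerate}
\item[(i)] If $d\D'=(1+f)\,d\D$ with $\E f=0$ and $|f|\le1/2$, then
$\KL(\D')\le2\E[qf^2]$.
\item[(ii)] If $\D'$ is obtained by adding mass $\sigma>0$ to $\D$ at $(x,y)$
and dividing by $1+\sigma$, then $\KL(\D')\le\sigma(q(x)+q_0)$.
\item[(iii)] Suppose the learner is $(\veps,\delta)$-accurate on $\D^+$ and on
$\D^-$, and every $h\in\H$ has excess error greater than $\veps$ under at least
one of them.
Then $\max\{\KL(\D^+),\KL(\D^-)\}\ge\ell/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i) and (ii), the chain rule lets us bound the conditional relative entropy
of one round, take the expectation under $\D$, and sum over rounds.

(i) The likelihood ratio of $O_k$ under $\D'$ to $\D$ is $1+u$.
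Here $u=f$ on queried outcomes, and at $\bot$,
\[
u=\frac{\E[(1-p)f]}{1-\pi}=-\frac{\E[pf]}{1-\pi}.
\]
Thus $\E u=0$ and $|u|\le1/2$.
On this range $-\ln(1+u)\le-u+u^2$, so the round contributes at most
\[
\E u^2=\E[pf^2]+\frac{(\E[pf])^2}{1-\pi}
\le\Bigl(1+\frac\pi{1-\pi}\Bigr)\E[pf^2]\le2\E[pf^2]
\]
when $\pi\le1/2$.
When $p\equiv1$, the term for $\bot$ is absent.

(ii) The likelihood ratio of $O_k$ under $\D$ to $\D'$ is at most $1+\sigma$ on
queried outcomes.
If $\pi<1$, its value at $\bot$ is
\[
\frac{(1+\sigma)(1-\pi)}{1-\pi+\sigma(1-p(x))}
\le\frac{1+\sigma}{1+\sigma(1-p(x))}\le(1+\sigma)^{p(x)},
\]
by concavity of the logarithm.
So the round contributes at most
$(\pi+p(x))\ln(1+\sigma)\le\sigma(\pi+p(x))$.

(iii) For one of the two distributions, the set of outputs that fail for it has
probability at least $1/2$ under $\D$.
Under that distribution, the same set has probability at most $\delta$.
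By data processing, the relative entropy is at least $\ell/2-\ln2\ge\ell/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $\wt q(x):=q(x)+q_0+\ell/(G(x)+\veps)$.
Fix $h$, and put
\[
g:=\Delta(h)+\veps,\qquad V:=\E\frac{\I[h(X)\ne h^*(X)]}{\wt q(X)}.
\]
We claim that $V\le144g^2/\ell$.
Suppose not, and define
\[
f_0:=\frac{3g}{V}\cdot\frac{\I_{E_h}-\I_{E_{h^*}}}{\wt q},
\qquad f:=f_0-\E f_0,\qquad d\D^\pm:=(1\pm f)\,d\D .
\]
Wherever $h\ne h^*$ we have $\wt q\ge\ell/g$.
Hence $V$ is finite and $|f_0|\le3g^2/(V\ell)<1/48$, so the learner is accurate
on both $\D^\pm$.

The error of $h'\in\H$ under $\D^\pm$ is
$\err_\pm(h')=(1\mp\E f_0)\err(h')\pm\E[f_0\I_{E_{h'}}]$.
Since $\E[f_0(\I_{E_h}-\I_{E_{h^*}})]=3g$, we get
\[
\bigl(\err_+(h')-\err_+(h^*)\bigr)+\bigl(\err_-(h')-\err_-(h)\bigr)
=2\Delta(h')-(1+\E f_0)\Delta(h)+3g\ \ge\ 3\veps .
\]
So Lemma~\ref{lem:kl}(iii) applies.
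But part (i) of that lemma gives
\[
\KL(\D^\pm)\le4\E[qf_0^2]+4q_0(\E f_0)^2\le4\E[\wt qf_0^2]
=\frac{36g^2}{V}<\frac\ell4,
\]
a contradiction.
This proves the claim, which says that $\E[\phi_h^2/\wt q]\le144/\ell$.
If $\psi=0$, then $\rho=0$ and there is nothing to prove.
Otherwise Eq.~\eqref{eq:cs} gives
\begin{equation}\label{eq:rho-lower}
\ell\rho\le144\,\E\wt q\le144\,(4N(\D)+\ell\psi),
\end{equation}
which is (a).

(b) Fix $x$ with $G:=G(x)<\infty$, and let $\sigma:=4(G+\veps)$.
Form $\D^\pm$ by adding mass $\sigma$ at $(x,\pm1)$ and normalizing.
Under either distribution, the optimal error is at most
$(\err(h^*)+G)/(1+\sigma)$.
A hypothesis that misclassifies the added example therefore has excess error at
least $(\sigma-G)/(1+\sigma)$.
This exceeds $\veps$, because
\[
\sigma-G-\veps(1+\sigma)=(G+\veps)(3-4\veps)>0 .
\]
Every hypothesis misclassifies one of $(x,\pm1)$, so Lemma~\ref{lem:kl}(ii) and
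(iii) give
\[
q(x)+q_0\ge\frac{\ell}{16(G(x)+\veps)} .
\]
Integrating over $x$ gives $\ell\psi\le32q_0\le64N(\D)$.
With Eq.~\eqref{eq:rho-lower}, we obtain
$\ell(\rho+\psi)\le(576+145\cdot64)N(\D)\le10^4N(\D)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
Let $q(x)$ be the sum over rounds of the expected query probability at $x$, so
that $\E q(X)=N(\D)$.
Each summand of the estimator has conditional mean $\Delta(h)$ given the past.
The variance is therefore
\[
\frac1{n^2}\sum_{k=1}^n\E\frac{\I[h(X_k)\ne h^*(X_k)]}{P_k}-\frac{\Delta(h)^2}n
\ \ge\ \E\frac{\I[h(X)\ne h^*(X)]}{q(X)}-\Delta(h)^2,
\]
by Jensen's inequality over the round and the past.
So $\E[\phi_h^2/q]\le2$ for all $h$, and Eq.~\eqref{eq:cs} finishes the proof.
\end{proof}

\section{Remaining Proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}

We show by induction that, with high probability, each epoch $j$ begins with
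\begin{equation}\label{eq:invariant}
\Delta(h_{j-1})\le2\veps_j
\qquad\text{and}\qquad
\tfrac13(\Delta(h)+\veps_j)\le g(h)\le3(\Delta(h)+\veps_j)
\quad\text{for all }h .
\end{equation}
This holds for $j=1$.
Condition on a history for which it holds at epoch $j$, and note that
$\veps_j\ge\veps$.
Let
\[
W_k(h):=\frac{Q_k\cdot(\I_{E_h}-\I_{E_{h_{j-1}}})(X_k,Y_k)}{mP_k\,g(h)},
\qquad\text{so that}\qquad U_m(h)=\sum_{k=1}^mW_k(h)^2 .
\]
We have $|sW_k(h)|\le1/2$.
If $P_k<1$, this follows from $mP_k\ge2sf_h(X_k)$, and if $P_k=1$, it follows
from $m\ge2s/\veps$.

\paragraph{The sums of squares.}
Since $e^v\le1+2v$ on $[0,1]$, round $k$ multiplies $\sum_he^{s^2U_{k-1}(h)}$
by at most
\[
1+2s^2\frac{Q_ka_k(X_k)}{(mP_k)^2}
\le1+2\Bigl(\frac{s^2Q_k}{A_k}+v_k\Bigr),
\qquad v_k:=\frac{s^2a_k(X_k)}{m^2}\in[0,\tfrac14].
\]
The two terms on the right cover the cases $P_k<1$ and $P_k=1$.
By the harmonic sum, $\sum_ks^2Q_k/A_k\le L$.
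Next, $\Pr(h\ne h_{j-1})\le\err(h)+\err(h_{j-1})$, so
Eq.~\eqref{eq:invariant} gives
\[
\E f_h(X)^2\le\frac{9(2\err(h^*)+\Delta(h)+2\veps_j)}{(\Delta(h)+\veps_j)^2}
\le\frac{18(\err(h^*)+\veps)}{\veps^2}.
\]
By the assumption on $m$, each $v_k$ has conditional mean at most $L/m$.
Hence $\E\exp(\sum_kv_k)\le e^{2L}$, and $\sum_kv_k\le3L$ except with
probability $e^{-L}$.
In that case, for all $h$,
\[
s^2U_m(h)\le\ln|\H|+2(L+3L)\le9L .
\]

\paragraph{The deviations.}
Let $w(h):=(\err(h)-\err(h_{j-1}))/g(h)$, so that $W_k(h)$ has conditional mean
$w(h)/m$.
As in~\cite{CMS07}, we use $e^{u-u^2}\le1+u$ for $|u|\le1/2$.
For either sign, applying this round by round gives
\[
\E\exp\Bigl(\pm s\Bigl(\sum_kW_k(h)-w(h)\Bigr)-s^2U_m(h)\Bigr)\le1 .
\]
By Markov's inequality and a union bound,
$|\sum_kW_k(h)-w(h)|\le10L/s=1/60$ for all $h$, except with total probability
$(2|\H|+1)e^{-L}\le\delta/(mJ^2)$.
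Multiplying by $g(h)$ and using Eq.~\eqref{eq:invariant}, we get for all
$h,h'$,
\[
\bigl|\wh\err_j(h)-\wh\err_j(h')-\Delta(h)+\Delta(h')\bigr|
\le\frac{\Delta(h)+\Delta(h')+2\veps_j}{20}.
\]
Taking $(h,h')=(h_j,h^*)$ gives $\Delta(h_j)\le2\veps_j/19$.
Taking $h'=h_j$ then gives
$|\wh\Delta_j(h)-\Delta(h)|\le\Delta(h)/20+\veps_{j+1}/2$.
These imply Eq.~\eqref{eq:invariant} for $j+1$.
So, except with probability $\delta/(mJ)$, all epochs succeed and
$\Delta(h_J)\le2\veps_J/19<\veps$.

\paragraph{The number of queries.}
Under Eq.~\eqref{eq:invariant}, the triangle inequality gives
$f_h\le3\phi_h+9\phi_{h_{j-1}}$.
Hence $\E\max_hf_h(X)\le12\psi$, and $\E\sqrt{a_k(X)}\le12\sqrt\rho$ for every
value of $\mu_k$.
Let $\bar T$ be the conditional expectation of $T_m$ at the start of the epoch.
Summing the query probabilities and using Jensen's inequality,
\[
\bar T\le1+24s\psi+12\sqrt{\rho\,(s^2/L)(1+\ln m)(1+\bar T)} .
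\]
Therefore $\bar T=O(1+L\psi+L\rho\log m)$.
Epochs that begin without Eq.~\eqref{eq:invariant} contribute at most
$mJ\cdot\delta/(mJ)\le1$ expected queries in total.
\qed

\subsection{Proofs of Lemma~\ref{lem:private} and Theorem~\ref{thm:theta}}

For the lemma, let $\mu$ be uniform on $h_1,\ldots,h_M$.
At each $x_i$ at least one of them disagrees with $h^*$, so
$\sum_h\mu(h)\phi_h(x_i)^2\ge1/(M\veps^2)$.
Hence $\sqrt\rho\ge M\beta/(\sqrt M\veps)$.
If $\veps\le M\beta^2/288$, then $\psi\le1/\veps\le\rho/288$, and
Theorem~\ref{thm:lower}(a) gives the stated bound.

For the theorem, let $\X$ have $M+1$ points, and let $\H$ consist of the
hypotheses that are positive on exactly one point.
All labels are negative.
Give $M$ of the points mass $\beta$, and give the last point the remaining
mass.
Then $\err(h^*)=\beta$.
A union bound over the hypotheses other than $h^*$ gives $\theta\le M$, and the
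radius $\gamma=2\beta$ gives $\theta\ge M/2$.
Now apply the lemma.
\qed

\subsection{Lower Bounds in Theorems~\ref{thm:halfspaces}
and~\ref{thm:general}}

If $\err(h^*)\le2\nu/3$ under $\D$, then every $\D'\le\frac32\D$ has
$\opt\le\nu$.
So it suffices to construct such a $\D$ and apply Lemma~\ref{lem:private}.

\paragraph{Halfspaces.}
Let $k\ge3$, and let $\mathcal I$ be the set of $I\in\{0,\ldots,k-1\}^d$ whose
coordinate sum $|I|$ equals $k$.
Its size is $M=\binom{k+d-1}{d-1}-d=\Theta(k^{d-1})$.
With $e_1,\ldots,e_d$ the standard basis, take the points
\begin{align*}
&e_j/\sqrt i && (1\le j\le d,\ 1\le i\le k-1), &&\text{labeled }+1,\\
&x_I:=(\sqrt{I_1},\ldots,\sqrt{I_d})/k && (I\in\mathcal I),
&&\text{labeled }-1 .
\end{align*}
They are distinct, since each $x_I$ has at least two nonzero coordinates.
Give each of them mass $\beta:=1/(2M+2d(k-1))$.
Put the remaining mass $1/2$ on the origin, labeled $-1$.

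A halfspace that is correct at the origin has positive side
$\{x:\langle v,x\rangle\ge1\}$ for some $v\in\R^d$.
On axis $j$ it contains $n_j:=\#\{1\le i\le k-1:\sqrt i\le v_j\}$ positive
points.
Let $\mathbf n:=(n_1,\ldots,n_d)$.
The halfspace also contains every $x_I$ with $I\le\mathbf n$ coordinatewise,
because then $v_j\sqrt{I_j}\ge I_j$ for all $j$.

If $|\mathbf n|\ge k$, there are at least $|\mathbf n|-k+1$ such $I$.
This is clear when $|\mathbf n|=k$.
When $|\mathbf n|>k$, choose $j$ with $n_j\ge1$.
Since $n_j<k$, some $I\in\mathcal I$ with $I\le\mathbf n$ has $I_j=n_j$.
This $I$ is not counted for $\mathbf n-e_j$, so the claim follows by induction.

The number of misclassified points is therefore at least
\[
d(k-1)-|\mathbf n|+\max\{0,|\mathbf n|-k+1\}\ \ge\ (d-1)(k-1).
\]
Equality holds for $v=(\sqrt{I_1},\ldots,\sqrt{I_d})$ with $I\in\mathcal I$.
Indeed, this halfspace contains exactly $k$ positive points.
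Its only negative point is $x_I$, because $\sum_j\sqrt{I_jI'_j}<k$ for
$I'\ne I$ by the Cauchy--Schwarz inequality.
A halfspace that errs at the origin has error at least
$1/2>(d-1)(k-1)\beta$, so these $M$ halfspaces are optimal.

Lemma~\ref{lem:private} thus applies with
\[
\err(h^*)=(d-1)(k-1)\beta=\Theta(k^{2-d}),\qquad M\beta^2=\Theta(k^{1-d}).
\]
The least $k\ge3$ with $\err(h^*)\le2\nu/3$ is $O(\nu^{-1/(d-2)})$.
For this $k$ we have $M\beta^2=\Omega(\nu^{1+1/(d-2)})$, as required.

\paragraph{Hollow star number $r$.}
Let $\X$ consist of the positive integers, a point $x_T$ for each set $T$ of
$r-1$ positive integers, and one further point $o$.
For each set $T$ of at most $r-1$ positive integers, let $h_T$ be positive
exactly on the elements of $T$ and, if $|T|=r-1$, on $x_T$.
The VC dimension is at most $r$.

Any $r$ positively labeled integers form a minimal unrealizable set.
Conversely, consider any finite unrealizable set.
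If it contains $(o,+1)$, that example alone is unrealizable.
If it contains $(x_T,+1)$, only $h_T$ fits that example, and one more example
excludes $h_T$.
Otherwise, let $T$ be its set of positively labeled integers.
If $|T|\ge r$, then $r$ of them suffice.
If $|T|\le r-1$, then $h_T$ errs on a negative example, and this example
together with $T$ is unrealizable.
So the hollow star number is $r$.

For $k\ge r$, label $1,\ldots,k$ positive, and label the $M=\binom k{r-1}$
points $x_T$ with $T\subseteq\{1,\ldots,k\}$ negative.
Give each of these points mass $\beta:=1/(2M+2k)$, and give $(o,-1)$ mass
$1/2$.
Every hypothesis misclassifies at least $k-r+2$ of the points, and the $M$
corresponding hypotheses $h_T$ attain this number.
So $\err(h^*)=\Theta(k^{2-r})$ and $M\beta^2=\Theta(k^{1-r})$, and we choose
$k$ as before.

\paragraph{Infinite hollow star number.}
Let $\D$ be uniform on a minimal unrealizable set of size $M\ge6$, where $M$
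can be arbitrarily large.
By minimality its points are distinct, and each of its examples is the only
mistake of some hypothesis.
Lemma~\ref{lem:private} applies with $\beta=\err(h^*)=M\beta^2=1/M$.
Take $\nu=3/(2M)$.
\qed

\subsection{Proof of Lemma~\ref{lem:lines}}

The parameters that classify a given example correctly form an open or closed
halfspace of $\R^{d+1}$.
So along any segment, the status of an example changes at most once.
Scale each hypothesis in the support of $\mu$ so that $\|w\|_\infty=1$.
It then lies in one of the $2(d+1)$ affine flats $\{w_i=\pm1\}$, which have
dimension $d$ and avoid the origin.
Assign it to one such flat.

We describe a random step that lowers the dimension.
Let $W$ be the finite set of parameters currently assigned to a flat $A$ of
dimension at least two, and let $w^0\in W$ have the least error.
If $\err(w^0)=0$, move all of $W$ to $w^0$, which creates new errors of mass
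zero.
Otherwise, draw $z_1,\ldots,z_k$ independently from $\D$ conditioned on
$E_{w^0}$.
For each $i$, choose a closed affine halfspace $C_i$ of parameters that are
correct on $z_i$, containing every member of $W$ that is correct on $z_i$.
This is possible because $W$ is finite.
Move each $w\in W$ along the segment toward $w^0$, as far as possible without
leaving any $C_i$ that contains $w$.
Call the endpoint $w'$.

Either $w'=w^0$, or $w'$ lies in $A\cap\partial C_i$ for some $i$.
The latter flat omits $w^0$, so its dimension is smaller than that of $A$.
Thus the endpoints can be assigned to at most $k+1$ flats of smaller dimension.

As $w$ moves, its sets of new errors form an increasing family of subsets of
$E_{w^0}$.
The set $E_{w'}\setminus E_w$ at which it stops contains none of the $z_i$.
If this set has conditional mass greater than $\gamma$, then it contains the
intersection of all members of the family with conditional mass greater than
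$\gamma$.
That intersection is a fixed set of conditional mass at least $\gamma$, and all
$k$ draws miss it with probability at most $(1-\gamma)^k$.
Integrating over $\gamma\in[0,1]$ gives
\[
\E\,\D(E_{w'}\setminus E_w)\le\frac{\err(w^0)}{k+1}\le\frac{\err(w)}k .
\]

Apply this step to every flat of dimension at least two, for $d-1$ rounds, and
let $u(h)$ be the final position of $h$.
At most $2(d+1)(k+1)^{d-1}$ flats result, each contained in a line.
After $i$ rounds, the expected error of each parameter is at most
$(1+1/k)^i\eta$.
Summing the new errors over the rounds,
\[
\E\,\D(E_{u(h)}\setminus E_h)\le\bigl((1+1/k)^{d-1}-1\bigr)\eta
\le\frac{2d\eta}k .
\]
Average over $\mu$, and fix an outcome that is no worse than the expectation.
\qed

\subsection{Upper Bounds in Theorems~\ref{thm:halfspaces}
and~\ref{thm:general}}

We use two standard facts about a family of sets of VC dimension $v\ge1$; see
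\cite{BEHW89}.
Sauer's lemma says that it has at most $(n+1)^v$ traces on $n$ points.
The net theorem says that, for $\gamma,\eta\le1/2$, an i.i.d.\ sample of size
$O((v\log(1/\gamma)+\log(1/\eta))/\gamma)$ meets every member of mass at least
$\gamma$ with probability at least $1-\eta$.

Assume $\opt\le\nu$.
We first show that near-optimal hypotheses cannot make many uncommon mistakes.
Let $\veps\le t\le\nu$, and let $\mu$ be a finitely supported distribution on
hypotheses of error at most $\opt+t\le2\nu$.
For $0<\alpha\le1$ and $\lambda>0$, define
\begin{gather*}
a(z):=\mu\{h:z\in E_h\},\qquad B:=\{z:a(z)\le\alpha\},\\
F_\lambda:=\{h\in\operatorname{supp}\mu:\lambda<\D(E_h\cap B)\le2\lambda\}.
\end{gather*}

\begin{lemma}\label{lem:tail}
For all $t,\mu,\alpha$ as above and all $\lambda\ge8t$,
\begin{equation}\label{eq:tail}
\mu(F_\lambda)\le\alpha\,(K\nu/\lambda)^p .
\end{equation}
For halfspaces in $\R^d$, $d\ge3$, this holds with $p=d-1$ and $K=800d$.
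For a class as in Theorem~\ref{thm:general}(a), it holds with $p=r-1$ and
$K=O(\log(1/\veps))$.
\end{lemma}

\begin{proof}
We may assume that $F_\lambda$ is nonempty, so $\lambda<2\nu$.

\emph{Halfspaces.}
Apply Lemma~\ref{lem:lines} to $\mu$ conditioned on $F_\lambda$, with
$\eta=2\nu$ and $k=\lceil64d\nu/\lambda\rceil$.
It yields $M\le2(d+1)(68d\nu/\lambda)^{d-1}$ lines, and new errors of average
mass at most $\lambda/16$.
By Markov's inequality, there is $F'\subseteq F_\lambda$ with
$\mu(F')\ge\mu(F_\lambda)/2$ on which $\D(E_{u(h)}\setminus E_h)\le\lambda/8$.
Since $u(h)$ is itself a halfspace, $\err(h)-\err(u(h))\le t$.
Hence, for $h\in F'$,
\[
\D(E_h\setminus E_{u(h)})\le\lambda/8+t\le\lambda/4 .
\]

On each line, take the at most two extreme points among the $u(h)$ with
$h\in F'$.
Let $R$ be the intersection of $B$ with the union of their error sets.
Then $\D(R)\le2M(2\lambda+\lambda/8)\le5M\lambda$.
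A parameter between two others errs only where one of them does, so
$E_{u(h)}\cap B\subseteq R$ for all $h\in F'$.
Thus $\D(E_h\cap R)\ge3\lambda/4$ for these $h$, and
\[
\frac{\mu(F_\lambda)}2\cdot\frac{3\lambda}4
\le\sum_h\mu(h)\D(E_h\cap R)=\E[a\I_R]\le5\alpha M\lambda .
\]
So $\mu(F_\lambda)\le14\alpha M$.
This gives Eq.~\eqref{eq:tail}, because $28(d+1)\le11^{d-1}$.

\emph{Hollow star number at most $r$.}
Apply the net theorem to the sets $E_{h'}\cap B$.
It gives a finite $T\subseteq B$ such that every $h'\in\H$ that is correct on
$T$ has $\D(E_{h'}\cap B)\le\lambda/4$.
Fix $h\in F_\lambda$.
Every such $h'$ has $\D(E_h\setminus E_{h'})\ge3\lambda/4$, and therefore
\[
\D(E_{h'}\setminus E_h)\ge3\lambda/4-t\ge\lambda/2 .
\]

Call a sample of $\lfloor1/(4\nu)\rfloor$ independent examples a \emph{block}.
Draw $M\ge r-1$ blocks from $\D$ conditioned on the complement of $E_h$.
By the net theorem, for some $M=O((\nu/\lambda)\log(1/\veps))$ independent of
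$h$, the blocks together with $T$ are unrealizable with probability at least
$1/2$.
In that event they contain an unrealizable subset of size at most $r$.
Since $h$ is correct on the blocks, at most $r-1$ members of this subset lie in
the blocks.
By symmetry and a union bound, the first $r-1$ blocks together with $T$ are
unrealizable with probability at least $1/(2M^{r-1})$.

Now let $S$ consist of $r-1$ blocks drawn from $\D$ itself.
Each of them avoids $E_h$ with probability at least $1/2$, so
\[
\Pr(h\text{ is correct on }S\text{, and }S\cup T\text{ is unrealizable})
\ge\frac1{2(2M)^{r-1}} .
\]
On the other hand, fix any $S$ for which $S\cup T$ is unrealizable.
There are at most $r$ examples in $T$ such that every hypothesis correct on $S$
errs on one of them.
Since $T\subseteq B$, these hypotheses have $\mu$-mass at most $r\alpha$.
Summing the last display against $\mu$ over $F_\lambda$ gives
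$\mu(F_\lambda)\le2r\alpha(2M)^{r-1}$, which is Eq.~\eqref{eq:tail}.
\end{proof}

\begin{lemma}\label{lem:rho}
Suppose Eq.~\eqref{eq:tail} holds as in Lemma~\ref{lem:tail}, with $p\ge2$ and
$K\ge8$, and let $\kappa:=\nu^{p/(p-1)}$.
Every finite subclass of $\H$ whose best error is at most $\opt+\veps$ has
\[
\rho=O\Bigl(K^2\log^2\frac1\veps\cdot
\Bigl(\frac\kappa{\veps^2}+\frac1\veps\Bigr)\Bigr).
\]
\end{lemma}

\begin{proof}
Take $t,\mu,\alpha$ as above, and let $\lambda_0:=K(t+\nu\alpha^{1/p})$.
Applying Eq.~\eqref{eq:tail} at $\lambda=2^i\lambda_0$ gives
\[
\E[a\I_B]=\sum_h\mu(h)\D(E_h\cap B)
\le\lambda_0+\sum_{i\ge0}2^{i+1}\lambda_0\,2^{-ip}\le5\lambda_0 .
\]
Let $\alpha_0:=t+\kappa$.
Examples with $a\le\alpha_0$ contribute at most $\sqrt{\alpha_0}$ to
$\E\sqrt a$.
The others lie in $O(\log(1/\veps))$ sets of the form
$\{\alpha/2<a\le\alpha\}$ with $\alpha\ge\alpha_0$.
Each of these sets contributes at most
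\[
\sqrt{2/\alpha}\cdot5K(t+\nu\alpha^{1/p})\le15K\sqrt{\alpha_0},
\]
because $t\le\alpha_0$, $\nu\le\alpha_0^{1-1/p}$, and $1/p\le1/2$.
Therefore
\begin{equation}\label{eq:width}
\E\sqrt a=O\bigl(K\log(1/\veps)\sqrt{t+\kappa}\bigr).
\end{equation}
This also holds for $t>\nu$, since then $\E\sqrt a\le\sqrt{\E a}\le\sqrt{2t}$.

Now define $h^*$, $\Delta$, and $\phi_h$ relative to the subclass.
Group its members by the value $t\in\{2\veps,4\veps,\ldots\}$ for which
$t/2\le\Delta(h)+\veps<t$.
In group $t$ we have $\err(h)\le\opt+t$ and
$\phi_h^2\le4t^{-2}(\I_{E_h}+\I_{E_{h^*}})$.
Given any distribution on the subclass, apply Eq.~\eqref{eq:width} to its
conditional distribution on each group.
Subadditivity of the square root gives
\[
\sqrt\rho\le\sum_t\frac2t
\Bigl(O\bigl(K\log(1/\veps)\sqrt{t+\kappa}\bigr)+\nu+\veps\Bigr).
\]
Since $\nu\le\sqrt\kappa$ and $\veps\le\sqrt t$, summing the geometric series
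proves the lemma.
\end{proof}

It remains to specify the learner.
It queries the first $\wt O(1/\veps)$ points, and forms a subclass $\H'$ with
one hypothesis for each labeling of these points realized by $\H$.
By Sauer's lemma, $\log|\H'|=\wt O(1)$.
It then runs Algorithm~A on $\H'$, choosing the least $m$ that satisfies the
condition of Theorem~\ref{thm:upper} with $\nu+\veps$ in place of $\err(h^*)$.
This learner is forgetful, and it reads $\wt O((\nu+\veps)/\veps^2)$ points.

Fix $h^\circ\in\H$ with $\err(h^\circ)\le\opt+\veps/2$, and apply the net
theorem to the sets $\{h\ne h^\circ\}$ with $\gamma=\veps/2$ and
$\eta=\delta\veps^2$.
Except with probability $\delta\veps^2$, the representative of $h^\circ$ in
$\H'$ has error at most $\opt+\veps$.
The exceptional event adds $\wt O(1)$ expected queries.
Outside it, Theorem~\ref{thm:upper}, Lemmas~\ref{lem:tail} and~\ref{lem:rho},
and the bound $\psi\le1/\veps$ give
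\[
\wt O\Bigl(\frac{\nu^{1+1/(p-1)}}{\veps^2}+\frac1\veps\Bigr)
\]
expected queries.
The learner is $(2\veps,2\delta)$-accurate.
Halving $\veps$ and $\delta$, and setting $p=d-1$ or $p=r-1$, completes both
proofs.
\qed

\end{document}
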